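# Recomputation Cannot Replace Storage: Black-Box Memory Lower Bounds for Matrix-Parametrized Finite Sums with a Rank-One Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matrix-parametrized model, the gradient on one sample is the outer product of two vectors, its sufficient factors (SFs). Xie et al. used this to cut communication. They proposed to cut storage as well, by keeping the $J\times D$ parameter matrix as a list of SFs. We prove a limit on every such scheme, which holds even when the optimal model is a single SF pair and the learner can recompute whatever it forgets.

We consider a fixed training set with convex 1-Lipschitz losses, unit-norm features, and a rank-one minimizer of norm at most one. The learner may make subgradient and proximal calls to any samples, in any order and in batches of any size. If it reaches accuracy $\varepsilon$ on all such instances with $T$ calls and $M\ge J$ bits of memory, then
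$$M\ \ge\ J\cdot\min\{J,D,1/\varepsilon\}\,/\,\mathrm{polylog}(JDT).$$
The hard instances have only $O(D\log(JDT))$ samples. For $d\times d$ models and $\varepsilon=1/d$, memory $d^{2-\delta}$ forces $2^{d^{\Omega(\delta)}}$ calls. An analogous bound, with the condition number in place of $1/\varepsilon$, holds for smooth and strongly convex losses. For $D\le J$, stochastic gradient descent with singular value shrinkage matches the Lipschitz bound up to polylogarithmic factors. The lower bounds concern worst-case losses accessed as black boxes.

## 1 Introduction

Multiclass classifiers, distance metrics and dictionaries are all described by a parameter matrix $W\in\mathbb R^{J\times D}$ that acts on feature vectors. Xie et al. [1] call these *matrix-parametrized models* (MPMs). Their matrices are large: the Wikipedia classifier in [1] has $J=325{,}000$ and $D=20{,}000$. The update computed from one sample, however, is an outer product $uv^\top$ of two *sufficient factors* (SFs). Sufficient Factor Broadcasting therefore sends $J+D$ numbers per sample instead of $JD$.

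Storage remains quadratic, since every worker holds $W$. Xie et al. end their paper with this problem and suggest representing $W$ itself by SFs. The same hope underlies factorized optimization [2], storage-optimal convex solvers [3] and low-rank adaptation [4]. Its most favorable case is the following.

> The objective is convex, every update has rank one, and the optimum has rank one. The training set is fixed and can be revisited at will. Can the model be trained efficiently in memory nearly linear in $J+D$?

The usual obstacles are absent. The solution is a pair of vectors, and a gradient call takes a vector and returns a vector. Exhaustive search does find the solution in nearly linear memory. Arguments for one-pass learning do not apply, because a forgotten sample is never lost. A lower bound has to show that *recomputing* forgotten information is superpolynomially expensive.

We prove this for black-box access to the losses. Our samples are arranged in levels. To extract information from $K$ samples of one level, a learner with little memory must extract it afresh from $3K$ samples of the level below. The work doubles with each level, while the conditioning of the problem worsens only polynomially in the number of levels. The rank-one optimum stays hidden until the last level is reached.

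Our contributions are these.

- **A time–space lower bound on a fixed training set** (Theorem 1). For convex Lipschitz losses and a rank-one minimizer of bounded norm, $T$ calls require about $J\min\{J,D,1/\varepsilon\}$ bits, up to an additive $J$ and factors polylogarithmic in $JDT$. The bound covers stochastic, incremental, proximal and full-gradient methods, with any encoding of the model. It also covers learners that use unlimited memory for polylogarithmically many rounds and then compress their state.
- **The same obstruction under smoothness and strong convexity** (Theorem 2). With condition number $\kappa$ and isotropic features, the bound becomes $J\min\{J,D,\kappa\}$. It applies even to estimating the rank-one minimizer within relative error $1/2$.
- **Tightness for $D\le J$** (Proposition 3). A variant of stochastic gradient descent, built from known sketching ideas, keeps $O(\min\{D,1/\varepsilon\})$ SF pairs and makes $O(1/\varepsilon^2)$ calls on Lipschitz losses.

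Section 2 defines the access model. Sections 3 and 4 describe the algorithm and the hard instance. Section 5 compares costs and states the theorems, Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the appendices.

## 2 Sufficient Factor Access to Matrix-Parametrized Models

We study the problem of [1] without a regularizer:
$$\textbf{(P)}\qquad \min_{W\in\mathbb R^{J\times D}}\ F(W)=\frac1N\sum_{i=1}^N f_i(Wa_i),$$
where $a_i\in\mathbb R^D$ and each $f_i:\mathbb R^J\to\mathbb R$ is convex. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

### 2.1 SF calls

An *SF call* is a triple $(i,z,\lambda)$ with $z\in\mathbb R^J$ and $\lambda\ge0$. Its answer consists of
$$p=\arg\min_{p'}\Big\{\lambda f_i(p')+\tfrac12\|p'-z\|^2\Big\},\qquad f_i(p),\qquad \partial f_i(p).$$

**Stochastic gradient descent (SGD).** The call $(i,Wa_i,0)$ yields some $u\in\partial f_i(Wa_i)$, and hence the stochastic subgradient $ua_i^\top$.

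**Stochastic dual coordinate ascent.** With a squared-norm regularizer, a dual coordinate step is a proximal step on the conjugate of $f_i$. By Moreau's identity it takes one call with $\lambda>0$.

**Full gradients.** The exact value and a subgradient of $F$, at any matrix, take one batch of $N$ calls.

### 2.2 Learners with bounded storage

An *$(M,T,q)$-learner* runs in phases. It enters each phase with a state of $M$ bits, the first state being fixed. A phase has at most $q$ *rounds*. A round is a batch of SF calls, chosen from the state and the answers to earlier rounds of the same phase. At the end of a phase, the learner either writes its next state or halts with an arbitrary matrix $\widehat W$. It makes at most $T$ calls in at most $T$ phases.

Computation and scratch memory within a phase are unlimited. The learner also has free access to all features $a_i$, the phase number, and an infinite random tape. All its maps are assumed measurable.

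An ordinary $M$-bit algorithm is the case $q=1$. A cluster is a learner whose state is the total writable storage of its workers, including disks and messages in transit.

## 3 Sufficient Factor Shrinking

Storing every SF generated by SGD takes about $1/\varepsilon^2$ pairs. The shrinking step of Frequent Directions [5] reduces this to about $1/\varepsilon$.

Fix a rank cap $r$ and a horizon $T$. Put $\eta=1/\sqrt T$ and $W_1=0$. Step $t$ is as follows.

1. Draw $i$ uniformly, obtain $u\in\partial f_i(W_ta_i)$, and set $Y_t=W_t-\eta\,ua_i^\top$.
2. Let $\delta_t$ be the $(r+1)$-st singular value of $Y_t$, or $0$ if $r\ge\min\{J,D\}$. Subtract $\delta_t$ from each nonzero singular value. The result $Z_t$ has rank at most $r$.
3. Round the $r$ factor pairs of $Z_t$ to obtain $W_{t+1}$ with $\|W_{t+1}-Z_t\|_*\le\eta^3/8$.

The method stops at a uniformly random $t\in\{1,\dots,T\}$ and returns $W_t$. It never needs to form a dense matrix.

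## 4 The Locked Chain: A Hard Instance

The instance has levels $j=0,\dots,\ell$, with $m$ samples on each. Features lie in $\mathbb R^m$. Even levels use the standard basis $e_1,\dots,e_m$. Odd levels use $Oe_1,\dots,Oe_m$, where $O$ is an orthogonal matrix all of whose small submatrices have small norm. Appendix A fixes $m$, $O$ and the parameters $\tau,\rho>0$.

**Hidden factors.** Let $G_1,\dots,G_\ell\in\mathbb R^{J\times m}$ have independent $\mathcal N(0,1/J)$ entries, and put $G_0=G_{\ell+1}=0$. Sample $i$ on level $j$ carries the vector $n_i=(G_j-G_{j+1})a_i$. Each level is an orthonormal basis, so the sum over all samples telescopes:
$$\sum_i n_ia_i^\top=0.\tag{1}$$

**Losses.** We will plant a minimizer $W^\star=xy^\top$. Write $w_i=W^\star a_i$, and define the *wall*
$$\omega_i(z)=\max\{\langle v,z\rangle:\ \|v\|\le1,\ \langle v,w_i\rangle\le\rho\}.$$
It is convex and 1-Lipschitz, and it satisfies
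$$\omega_i(w_i)\le\rho,\qquad \omega_i(z)\le\|z\|,\qquad \omega_i(z)=\|z\|\ \text{ if }\langle z,w_i\rangle\le\rho\|z\|.\tag{2}$$
On level $0$ the loss is $f_i(z)=\langle n_i,z\rangle$. On the other levels it is
$$f_i(z)=\max\Big\{0,\ \ 4\big(\omega_i(z)-\rho\big),\ \ \langle n_i,z\rangle-\tau+\psi_i(z)\Big\}.\tag{3}$$
Here $\psi_i=0$ except on level $\ell$, where it is a small convex term that pins down the minimizer.

**Why the optimum has rank one.** We choose $x$ and $y$ so that the third term of (3) is the largest at $z=w_i$. Equation (1) then supplies the optimality condition. The pair $(x,y)$ remains random even when all the $G_j$ are known, so by (2) the wall looks like the Euclidean norm to the learner.

**Why recomputation compounds.** The third term of (3) is masked by the first at short queries and by the second at long ones. A call can reveal $n_i$ only if its query is already correlated with $n_i$. We then say that it *opens* the sample.

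A few opened samples say little about a new one, and a small memory can pay for only a few openings. So every stretch of the run that opens $K$ samples on level $j$ must itself open $3K$ samples on level $j-1$, whatever happened before it. Such a stretch splits into two stretches that each open $K$ samples on level $j-1$.

## 5 Cost Analysis and Theory

We use the following normalization.

**Assumption 1.** Every $f_i$ is convex and 1-Lipschitz, every $\|a_i\|\le1$, and $F$ has a minimizer $W^\star$ with $\|W^\star\|_*\le1$.

### 5.1 Cost Analysis

Table 1 compares methods under Assumption 1 when $W^\star$ has rank one. Put $k=\min\{J,D,1/\varepsilon\}$.

| Method | Storage | SF calls |
|---|---|---|
| Dense SGD | $\tilde O(JD)$ | $O(\varepsilon^{-2})$ |
| List of all SFs, as proposed in [1] | $\tilde O((J+D)\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| SF shrinking (Proposition 3) | $\tilde O((J+D)k)$ | $O(\varepsilon^{-2})$ |
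| Search over rank-one matrices | $\tilde O(J+D)$ | $N\,2^{\tilde O(J+D)}$ |
| Any learner with $q=1$ (Theorem 1) | $Jk/R$, where $1\le R\le k$ | at least $2^{(cR)^{1/22}}/(4JD)$ |

*Table 1: Costs of reaching accuracy $\varepsilon$. The notation $\tilde O$ hides logarithmic factors, and $c>0$ is an absolute constant.*

Suppose $D\le J$ and $k$ is larger than a suitable polylogarithm. Then $Jk$ is a threshold for storage. Slightly above it, the usual $O(\varepsilon^{-2})$ calls suffice. A polylogarithmic factor below it, no polynomial number of calls does.

### 5.2 Storage Analysis

In both theorems, $c>0$ is an absolute constant and
$$\ell=q+\lceil\log_2(JDT)\rceil .$$

**Theorem 1.** *Let $0<\varepsilon<1$, and suppose that*
$$\max\{M,J\}\ \le\ c\,J\min\{J,D,1/\varepsilon\}\,/\,\ell^{22}.$$
*For every $(M,T,q)$-learner there is an instance of* **(P)** *such that:*

- *Assumption 1 holds, the features have unit norm, and $N\le3\ell D$;*
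- *the minimizer $W^\star$ is unique and has rank one;*
- *the learner achieves $F(\widehat W)-F(W^\star)\le\varepsilon$ with probability at most $1/4$.*

For example, take $J=D=d$ and $\varepsilon=1/d$, and fix $0<\delta\le1$. A learner with $d^{2-\delta}$ bits that succeeds on all such instances must have $q+\log T=\Omega(d^{\delta/22})$. Dense SGD solves the same instances with $O(d^2)$ calls.

**Theorem 2.** *Let $\kappa\ge1$, and suppose that*
$$\max\{M,J\}\ \le\ c\,J\min\{J,D,\kappa\}\,/\,\ell^{22}.$$
*For every $(M,T,q)$-learner there is an instance of* **(P)** *such that:*

- *every $f_i$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient;*
- *the features form $\ell+1$ orthonormal bases of $\mathbb R^D$, so $F$ has condition number at most $\kappa$;*
- *the minimizer $W^\star$ has rank one;*
- *the learner achieves $\|\widehat W-W^\star\|_F<\frac12\|W^\star\|_F$ with probability at most $1/4$.*

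**Proposition 3.** *Let Assumption 1 hold and $0<\varepsilon<1$. Run SF shrinking with $T=\lceil144/\varepsilon^2\rceil$ and $r=\min\{J,D,\lfloor16/\varepsilon\rfloor\}$. Its output is $\varepsilon$-optimal with probability at least $3/4$, and its state has $O\big(r(J+D)\log(2JD/\varepsilon)\big)$ bits.*

Proposition 3 makes no assumption on the rank of $W^\star$. In the regime of Section 5.1, the promise of a rank-one optimum therefore saves an efficient learner at most a polylogarithmic factor of storage.

## 6 Related Works

**Low-rank methods.** SketchyCGM [3] stores a sketch of the solution together with all its linear measurements. In **(P)** those measurements are the $NJ$ entries of the vectors $Wa_i$, so there is no conflict with Theorem 1. Garber [6] keeps SGD iterates at low rank under a spectral gap assumption and a warm start.

For smooth, strongly convex objectives with a rank-one optimum, the block Frank–Wolfe method [7] keeps $O(\kappa\log\kappa)$ rank-one terms. Theorem 2 shows that the nearly linear dependence on $\kappa$ is necessary when $\kappa\le D\le J$, however the state is encoded.

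SGD with truncated or soft-thresholded singular values appears in [8, 9]. Section 3 combines it with the accounting of Frequent Directions [5], and serves to show that Theorem 1 is tight.

**Memory lower bounds for optimization.** Following a question of Woodworth and Srebro [10], Marsden et al. [11] proved that query-optimal convex optimization needs superlinear memory. Menart, Nikolov and Shamir [12] prove an $\tilde\Omega(n^2/\sqrt M)$ query bound in dimension $n$.

The closest earlier argument is Blanchard's [13], which nests layers of recomputation for feasibility problems. His tolerances shrink geometrically with the depth, and the resulting query bound is polynomial in $1/\varepsilon$. All these results concern memory above the number of variables, where gradient descent rules out superpolynomial bounds at polynomial accuracy. We treat memory between the size of the solution and the number of variables, and our tolerances shrink only polynomially with the depth.

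**Memory lower bounds for learning.** Raz [14] proved that learning parities takes quadratic memory or exponentially many samples. Related bounds are known for regression and other natural models [15, 16]. These results let the learner read a whole sample, but only once. Ours restricts how a sample is read and allows arbitrary revisits.

**Borrowed techniques.** Chains of hidden vectors go back to Nemirovski [17]. Woodworth and Srebro [18] split such chains across the terms of a finite sum and handle proximal calls. Our $\omega_i$ is a simple relative of the wall function of Bubeck et al. [19]. The union bound over memory states at the start of a time interval is due to Borodin and Cook [20]. The doubling across levels parallels the pebbling bounds of Lengauer and Tarjan [21]. Our addition is a convex finite sum that realizes this doubling with polynomial conditioning and an exactly rank-one minimizer.

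## 7 Conclusions and Future Works

Rank-one updates make each message small, but they do not make the training state small. For square models with worst-case convex losses given as black boxes, efficient training to inverse-polynomial accuracy needs nearly as many bits as the dense matrix. This remains true when the optimum is one SF pair and the training set has nearly linear size. Partitioning the model or moving it to disk redistributes this storage without reducing the total.

Three questions remain.

1. We have not optimized the constants or the exponent $22$. The exact number of calls needed below the threshold is unknown.
2. When $D\gg J$, our upper and lower bounds differ by a factor of about $D/J$.
3. The theorems do not cover a specific loss, such as softmax, whose labels can be read directly. A superpolynomial bound there would be a time–space lower bound for a polynomial-time problem with explicit input, which appears beyond present techniques.

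## Appendix A: Proofs of Theorems 1 and 2

We use two standard facts.

- **(F1)** [22] Let $n\le J$, and let a $J\times n$ matrix have independent $\mathcal N(0,1/J)$ entries. With probability at least $1-2e^{-Jt^2/2}$, all its singular values lie within $\sqrt{n/J}+t$ of $1$.
- **(F2)** [23] If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $u$ is a fixed unit vector, then $\Pr(|\langle u,v\rangle|>t)\le2e^{-mt^2/2}$.

We also use the *locality* of SF calls. The point $p$ in the answer is characterized by $z-p\in\lambda\,\partial f(p)$. Hence a convex function that agrees with $f$ near $p$ gives the same answer as $f$.

### A.1 Parameters and features

Let $k=\min\{J,D,1/\varepsilon\}$ for Theorem 1 and $k=\min\{J,D,\kappa\}$ for Theorem 2. Replacing $M$ by $\max\{M,J\}$, we have $J\le M\le cJk/\ell^{22}$. Put $m=\lfloor2^{-31}k/\ell^7\rfloor$. For small $c$ we get $m\le D$ and
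$$64\,\ell m\le J\le M\le 2^{32}c\,Jm/\ell^{15}.\tag{4}$$
In particular $m\ge\ell^{15}/(2^{32}c)$. By taking $c$ small, we may assume that $m$, $J$ and $\ell$ exceed any fixed constant. Define
$$\gamma=\frac1{16\sqrt\ell},\quad \tau=\frac{\gamma^2}4,\quad \rho=32\ell^{5/2},\quad \alpha=\frac{\tau}{8\rho},\quad \theta=\frac\alpha8,\quad K=\Big\lfloor\frac{\theta^2m}{72\ell}\Big\rfloor .$$
Then $\alpha=\Theta(\ell^{-7/2})$ and $K=\Theta(m/\ell^8)$. For small $c$, (4) gives
$$K\ge1,\qquad 4K\ell\le\frac{\alpha^2J}{32},\qquad \frac{K\alpha^2J}{32}\ge4M,\qquad \frac25\gamma\sqrt m\ge8\rho.\tag{5}$$

**Lemma 1.** *There is an orthogonal $O\in\mathbb R^{m\times m}$ such that every submatrix with at most $4K$ rows and at most $4K$ columns has norm at most $\theta$.*

*Proof.* Draw $O$ from the Haar measure. For every set of $4K$ coordinates, take a $1/4$-net of the unit sphere on those coordinates, with at most $9^{4K}$ points. The norm of a $4K\times4K$ submatrix is at most twice the maximum of $|u^\top Ov|$ over the two corresponding nets. By (F2), the claim fails with probability at most
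$$2(9m)^{8K}e^{-\theta^2m/8}\le2e^{8K\ell-9K\ell}<1.\qquad\square$$

Fix such an $O$. Write $G=[G_1\ \cdots\ G_\ell]\in\mathbb R^{J\times\ell m}$. Call $G$ *regular* if its singular values lie in $[3/4,5/4]$. By (F1) and (4), this fails with probability at most $2e^{-J/128}$.

For a sample $i$ on level $j$ we have $n_i=Gb_i$. Here $b_i\in\mathbb R^{\ell m}$ has $a_i$ in block $j$, has $-a_i$ in block $j+1$, and is zero elsewhere; blocks $0$ and $\ell+1$ are omitted. For regular $G$,
$$\|n_i\|\le\tfrac54\sqrt2\le2-\alpha.$$

Until Section A.5 we work with the $(\ell+1)m$ samples of Section 4. Our distribution over instances does not depend on the learner, so we fix its random tape and treat it as deterministic.

### A.2 The last level is never opened

Define $f^\circ(z)=4\max\{0,\|z\|-\rho\}$. The *ideal losses* are $\hat f_i(z)=\langle n_i,z\rangle$ on level $0$, and
$$\hat f_i(z)=\max\{f^\circ(z),\ \langle n_i,z\rangle-\tau\}$$
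on the other levels. They depend only on $G$. The *ideal run* is the run of the learner on these losses.

A call $(i,z,\lambda)$ *opens* sample $i$ if $i$ is on level $0$, or if $z\ne0$ and $\langle n_i,z\rangle\ge\alpha\|z\|$. A convex function $\psi$ is *small* if it is $\alpha$-Lipschitz and $\psi(0)\le\tau/4$.

**Lemma 2.** *Suppose $(i,z,\lambda)$ does not open $i$, and let $p$ be the point that $f^\circ$ returns on this call. Then every small $\psi$ satisfies*
$$\langle n_i,p\rangle-\tau+\psi(p)<f^\circ(p).$$
*In particular, $\hat f_i$ and $f^\circ$ give the same answer.*

*Proof.* Since $f^\circ$ is convex and rotation invariant, $p$ is a nonnegative multiple of $z$. Hence $\langle n_i,p\rangle\le\alpha\|p\|$, and the left side is at most $2\alpha\|p\|-3\tau/4$.

If $\|p\|\le2\rho$, this is at most $-\tau/4<f^\circ(p)$. Otherwise it is less than $2\|p\|\le f^\circ(p)$. The last claim follows from the case $\psi=0$ and locality. $\square$

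The calls in one round do not depend on each other's answers, so we list them in order of *decreasing level*. A *start* is a phase number together with a state. There are at most $T2^M$ starts. From any start we can run the learner on the ideal losses, cutting it off after $T$ calls.

Let $1\le j\le\ell$ and $\nu\in\{1,K\}$. The run from a start has a *$(j,\nu)$-shortcut* if some initial sequence of its calls opens $\nu$ distinct samples on levels $\ge j$, but fewer than $3K$ distinct samples on level $j-1$.

**Lemma 3.** *For a fixed start and fixed $j,\nu$,*
$$\Pr\big(G\text{ is regular and the run has a }(j,\nu)\text{-shortcut}\big)\le e^{-\nu\alpha^2J/32}.$$

*Proof.* **Step 1: a few samples do not predict another.** Let $H\subset\mathbb R^{\ell m}$ be the span of the first $j-1$ blocks. It contains $b_i$ for every sample on a level $\le j-2$.

For samples on levels $\ge j-1$, let $\tilde b_i$ be the projection of $b_i$ onto $H^\perp$. Then $\|\tilde b_i\|^2\in\{1,2\}$, and $\tilde b_i=b_i$ on levels $\ge j$. For distinct samples, $\langle\tilde b_i,\tilde b_{i'}\rangle$ equals $-\langle a_i,a_{i'}\rangle$ if their levels are adjacent, and $0$ otherwise.

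Consider the Gram matrix $\Gamma$ of at most $4K$ of these vectors. Its off-diagonal part is block tridiagonal, and the nonzero blocks are submatrices of $-O$ or $-O^\top$. By Lemma 1, that part has norm at most $2\theta$.

Let $R$ be a set of fewer than $4K$ samples on levels $\ge j-1$. Put $V=H+\mathrm{span}\{b_{i'}:i'\in R\}$, with orthogonal projector $P_V$. For $i\notin R$ on a level $\ge j$,
$$\|P_Vb_i\|^2=\Gamma_{iR}\Gamma_{RR}^{-1}\Gamma_{Ri}\le\frac{4\theta^2}{1-2\theta}\le9\theta^2.$$
For regular $G$ it follows that
$$\|GP_Vb_i\|\le\tfrac{15}{4}\theta\le\alpha/2.\tag{6}$$

**Step 2: a simulation for each pattern.** Fix a set $\Pi\subset\{1,\dots,T\}$ with $|\Pi|<4K$. Reveal $G_1,\dots,G_{j-1}$ and put $R=\emptyset$. Run the learner from the given start, answering its $t$-th call $(i,z,\lambda)$ as follows.

- If $i$ is on a level $\le j-2$, or $i\in R$, answer with $\hat f_i$.
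- Otherwise, if $t\in\Pi$, reveal $n_i$, add $i$ to $R$, and answer with $\hat f_i$.
- Otherwise answer with $f^\circ$.

Every call in this simulation is a function of what has been revealed. The revealed data are products of $G$ with adaptively chosen vectors that span $V$. By induction and rotation invariance, given these data, $G(I-P_V)$ is distributed as an independent copy of $G$ multiplied by $I-P_V$.

Suppose a sample $i$ on a level $\ge j$ is about to be added to $R$. Call the addition *lucky* if $z\ne0$ and
$$\langle G(I-P_V)b_i,\ z\rangle\ge\tfrac\alpha2\|z\|,$$
where $V$ is the subspace before the addition. Given the past, the left side is a centered Gaussian of variance at most $2\|z\|^2/J$. So the addition is lucky with conditional probability at most $e^{-\alpha^2J/16}$. The probability that at least $\nu$ such additions occur and the first $\nu$ are all lucky is at most $e^{-\nu\alpha^2J/16}$.

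**Step 3: a union bound over patterns.** Suppose $G$ is regular and the run has a shortcut. Stop it at the call that opens the $\nu$-th distinct sample on a level $\ge j$. Let $\Pi$ be the set of times so far at which a sample on a level $\ge j-1$ was opened for the first time. Then $|\Pi|<4K$.

By Lemma 2, the simulation with this $\Pi$ coincides with the run up to that call. Each of its $\nu$ additions on levels $\ge j$ has $z\neq0$ and $\langle Gb_i,z\rangle\ge\alpha\|z\|$. By (6), each is lucky.

There are at most $(T+1)^{4K}\le e^{4K\ell}\le e^{\alpha^2J/32}$ patterns, by (5). Multiplying by the bound of Step 2 proves the lemma. $\square$

**Lemma 4.** *The probability that $G$ is regular and the ideal run opens a sample on level $\ell$ is at most $e^{-M}+e^{-4\ell}$.*

*Proof.* Consider two statements.

- **(a)** No start has a $(j,K)$-shortcut, for any $j$.
- **(b)** The initial start has no $(\ell,1)$-shortcut.

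We have $\ell T2^M\le e^{3M}$. By Lemma 3 and (5), the probability that $G$ is regular and one of the statements fails is at most $e^{3M-4M}+e^{-4\ell}$. Assume that both hold. Statement (a) covers all starts, so it applies at every phase of the ideal run, even though the state there depends on $G$.

*A single phase opens few high samples.* We claim that, for $1\le j\le q$, the first $j$ rounds of a phase open fewer than $K$ distinct samples on levels $\ge j$.

Suppose not, and consider the call that opens the $K$-th one. By (a), at least $3K$ distinct samples on level $j-1$ were opened earlier in the phase. Calls within a round are listed by decreasing level, so those openings occurred in the first $j-1$ rounds. This is impossible for $j=1$, and it contradicts the claim for $j-1$ when $j>1$. The claim follows by induction. In particular,
$$\text{every phase opens fewer than $K$ distinct samples on levels}\ \ge q.\tag{7}$$

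*Doubling.* Call an interval of consecutive phases *$j$-heavy* if its calls open at least $K$ distinct samples on level $j$. Let $j\ge q+1$. By (a), a $j$-heavy interval opens at least $3K$ distinct samples on level $j-1$.

Take its shortest $(j-1)$-heavy prefix. By (7), that prefix opens fewer than $2K$ distinct samples on level $j-1$. The remaining phases therefore form a second $(j-1)$-heavy interval.

By induction, a $j$-heavy interval contains at least $2^{j-q}$ phases for every $j\ge q$. If the ideal run opened a sample on level $\ell$, then by (b) it would be $(\ell-1)$-heavy. It would have at least $2^{\ell-1-q}\ge JDT/2>T$ phases, a contradiction. $\square$

### A.3 The planted pair

We need a random $y$ that is hard to predict in every fixed direction, yet is not nearly orthogonal to any feature. Draw $y^0$ and $\sigma$ uniformly from $\{\pm1\}^m$, independently of each other and of $G$. Put
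$$S=\{s:|\langle y^0,Oe_s\rangle|<\gamma\},\qquad y=y^0+2\gamma\sum_{s\in S}\sigma_s\,Oe_s .$$
Call $y$ *good* if $\frac12\sqrt m\le\|y\|\le\frac32\sqrt m$ and $\gamma\le|\langle y,a_i\rangle|\le4\sqrt\ell$ for every sample $i$.

**Lemma 5.** *For every fixed $\varphi\in\mathbb R^m$,*
$$\Pr\big(|\langle\varphi,y\rangle|>4\sqrt\ell\,\|\varphi\|\big)\le2e^{-4\ell}.$$
*Moreover, $y$ is good with probability at least $1-4me^{-4\ell}$.*

*Proof.* Averaging first over $\sigma$ and then over $y^0$ gives
$$\mathbb E\,e^{\langle\varphi,y\rangle}\le e^{(1+4\gamma^2)\|\varphi\|^2/2}\le e^{\|\varphi\|^2}$$
for every $\varphi$. Chernoff's bound proves the first claim.

By construction, $|\langle y,Oe_s\rangle|\ge\gamma$ for all $s$. By the first claim, all these values are at most $4\sqrt\ell$, except with probability $2me^{-4\ell}$.

Given $y^0$, Hoeffding's inequality shows that a fixed coordinate of $y-y^0$ exceeds $2\gamma\cdot4\sqrt\ell=1/2$ in absolute value with probability at most $2e^{-8\ell}$. If no coordinate does, then every $|y_s|$ lies in $[1/2,3/2]$. Together these events make $y$ good. $\square$

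Suppose $G$ is regular and $y$ is good. Let $\beta_j=\ell+1-j$, and define
$$x=G(G^\top G)^{-1}\begin{pmatrix}\beta_1y\\ \vdots\\ \beta_\ell y\end{pmatrix},\qquad W^\star=xy^\top,\qquad w_i=\langle y,a_i\rangle\,x .$$
Then $G_j^\top x=\beta_jy$, so $(G_j-G_{j+1})^\top x=y$ for $1\le j\le\ell$. Every sample on a level $\ge1$ therefore satisfies
$$\langle n_i,w_i\rangle=\langle y,a_i\rangle^2\ge4\tau.\tag{8}$$
Since $1\le\|\beta\|\le\ell^{3/2}$, regularity gives $\frac25\sqrt m\le\|x\|\le2\ell^{3/2}\sqrt m$. With (5), this yields
$$8\rho\le\|w_i\|\le8\ell^2\sqrt m,\qquad \|W^\star\|_*\le B:=3\ell^{3/2}m.\tag{9}$$

### A.4 The planted pair stays hidden

**Lemma 6.** *Draw $(G,y)$ conditioned on $G$ being regular and $y$ being good. Use the losses of Section 4, where each $\psi_i$ on level $\ell$ is small and may depend on $(G,y)$. With probability at least $3/4$, the output of an $(M,T,q)$-learner satisfies*
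$$\|\widehat Wa_i-w_i\|\ge\tfrac12\|w_i\|\quad\text{for every sample $i$ on level }\ell.\tag{10}$$

*Proof.* We first bound probabilities without the conditioning. Fix a regular $G$. The ideal run is then determined, and it does not depend on $y$. Collect the at most $T$ points $p$ returned during this run, and the $m$ vectors $\widehat Wa_i$ formed from its output on level $\ell$.

Let $v$ be the unit direction of a nonzero vector in this collection. Split $\chi=(G^\top G)^{-1}G^\top v$ into blocks $\chi_1,\dots,\chi_\ell$. Then
$$\langle v,x\rangle=\Big\langle\sum_j\beta_j\chi_j,\ y\Big\rangle,\qquad \Big\|\sum_j\beta_j\chi_j\Big\|\le\|\beta\|\,\|\chi\|\le\tfrac43\ell^{3/2}.$$
By Lemma 5, all these directions satisfy $|\langle v,x\rangle|\le\frac{16}3\ell^2$, except with probability $2(T+m)e^{-4\ell}$. If $y$ is also good, then for all of them and all $i$,
$$|\langle v,w_i\rangle|\le\tfrac{64}3\ell^{5/2}<\rho.\tag{11}$$

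Consider the event that $G$ is regular, $y$ is good, (11) holds, and the ideal run opens nothing on level $\ell$. It fails with probability at most
$$2e^{-J/128}+4me^{-4\ell}+2(T+m)e^{-4\ell}+e^{-M}+e^{-4\ell}\le\tfrac14 .$$
Conditioning on regularity and goodness can only increase its probability. We show that on this event the real run equals the ideal run.

Take a call of the ideal run, to sample $i$, with returned point $p$. On level $0$ the real and ideal losses are identical. On the other levels, (2) and (11) show that $\max\{0,4(\omega_i-\rho)\}=f^\circ$ near $p$. This also holds if $p=0$, since both functions vanish near the origin.

On levels $1,\dots,\ell-1$ it follows that $f_i=\hat f_i$ near $p$. On level $\ell$ the call does not open the sample, so by Lemma 2 both $f_i$ and $\hat f_i$ equal $f^\circ$ near $p$. By locality the answers agree in every case. By induction over the rounds, the two runs agree, and so do their outputs.

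Finally, let $z=\widehat Wa_i$ with $i$ on level $\ell$. By (11) and (9),
$$\|z-w_i\|^2\ge\|z\|^2-2\rho\|z\|+\|w_i\|^2\ge\|w_i\|^2-\rho^2\ge\tfrac14\|w_i\|^2.\qquad\square$$

Lemma 6 holds for every random tape. By averaging, every randomized learner has a fixed pair $(G,y)$, with $G$ regular and $y$ good, on which (10) holds with probability at least $3/4$.

### A.5 Proof of Theorem 1

On level $\ell$ take
$$\psi_i(z)=\frac{\tau\,\|z-w_i\|}{4\|w_i\|}.$$
This function is small by (9), and all the losses are 4-Lipschitz.

By (2) and (8), the third term of (3) is the largest at $z=w_i$. So every sample, including those on level $0$, satisfies
$$f_i(z)-f_i(w_i)\ge\langle n_i,z-w_i\rangle+\psi_i(z).$$
Put $z=Wa_i$ and sum. The linear terms cancel by (1), leaving
$$\sum_i\big(f_i(Wa_i)-f_i(w_i)\big)\ \ge\sum_{i\text{ on level }\ell}\frac{\tau\,\|Wa_i-w_i\|}{4\|w_i\|}.\tag{12}$$
The features on level $\ell$ form a basis, so $W^\star$ is the unique minimizer in $\mathbb R^{J\times m}$. Under (10), the right side of (12) at $\widehat W$ is at least $m\tau/8$.

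It remains to normalize the instance and extend it to $D$ columns.

1. Replace each $f_i(z)$ by $f_i(Bz)/(4B)$, and embed its feature in $\mathbb R^D$.
2. Repeat each sample $\lceil D/m\rceil$ times.
3. For every $s$ with $m<s\le D$, add a sample with feature $e_s$ and loss $\|z\|$.

The new losses are 1-Lipschitz, and $N\le2(\ell+1)D+D\le3\ell D$. The unique minimizer is $[\,W^\star/B\ \ 0\,]$. It has rank one, and its nuclear norm is at most one by (9).

A call to the new instance either has a known answer or is simulated by one call to the old one. So a learner for the new instance gives a learner for the old one with the same $(M,T,q)$, whose output is $B$ times the first $m$ columns. By Lemma 6, for some $(G,y)$ and with probability at least $3/4$, the excess objective is at least
$$\frac1N\Big\lceil\frac Dm\Big\rceil\frac{m\tau}{8}\cdot\frac1{4B}\ \ge\ \frac{\tau}{96\,\ell B}\ \ge\ \frac{2^{-19}}{\ell^{7/2}m}\ >\ \varepsilon .$$
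The last step uses $m\le2^{-31}/(\varepsilon\ell^7)$. $\square$

### A.6 Proof of Theorem 2

Put $\lambda_0=\tau/8$ and $\mu=\tau/(128\ell^5m)$. By (9), $(\ell+1)\mu\|w_i\|^2\le\tau$. On level $\ell$ take
$$\psi_i(z)=-(\ell+1)\mu\langle w_i,z\rangle .$$
Its Lipschitz constant is at most $\tau/\|w_i\|\le\alpha$, so it is small. For every sample define
$$g_i(z)=\min_p\Big\{f_i(p)+\frac{\|z-p\|^2}{2\lambda_0}\Big\}+\frac\mu2\|z\|^2 .$$
The first term is the Moreau envelope of $f_i$. It is convex with a $(1/\lambda_0)$-Lipschitz gradient, and its gradient at $z$ is the unique $u$ with $u\in\partial f_i(z-\lambda_0u)$. Thus $g_i$ is $\mu$-strongly convex, and its condition number is at most
$$1+\frac1{\lambda_0\mu}=1+2^{30}\ell^7m\le\kappa .$$

**The minimizer.** Let $u_i=n_i+\nabla\psi_i$, so that $\|u_i\|\le2$. On levels $\ge1$, evaluate (3) at $w_i-\lambda_0u_i$. By (8), its third term is at least
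$$4\tau-\tau-4\lambda_0-\tau=3\tau/2 .$$
By (2), its second term is at most $4\lambda_0\|u_i\|\le\tau$. Hence $u_i\in\partial f_i(w_i-\lambda_0u_i)$, which also holds trivially on level $0$.

It follows that $\nabla g_i(w_i)=u_i+\mu w_i$. On each level, $\sum_i w_ia_i^\top=W^\star$. By (1),
$$\sum_i\nabla g_i(w_i)\,a_i^\top=0-(\ell+1)\mu W^\star+(\ell+1)\mu W^\star=0 .$$
So $W^\star$ minimizes $\sum_ig_i(Wa_i)$.

**Simulating calls.** Given a call $(i,z,\lambda)$ to $g_i$, put
$$z'=\frac z{1+\lambda\mu},\qquad \lambda'=\lambda_0+\frac\lambda{1+\lambda\mu}.$$
Call $f_i$ at $(z',\lambda')$ to obtain $p$ and $f_i(p)$. Let $u=(z'-p)/\lambda'\in\partial f_i(p)$ and $p'=p+\lambda_0u$. Then
$$\nabla g_i(p')=u+\mu p',\qquad g_i(p')=f_i(p)+\frac{\lambda_0}2\|u\|^2+\frac\mu2\|p'\|^2,\qquad z=p'+\lambda\nabla g_i(p').$$
These identities determine the full answer of $g_i$. Lemma 6 therefore applies to any learner for the losses $g_i$.

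**Extension to $D$ columns.** Embed the features in $\mathbb R^D$. To each level add the features $e_{m+1},\dots,e_D$, with the known loss $\frac\mu2\|z\|^2$. Then divide all losses by $\mu$. The resulting instance has the stated form, and its minimizer is $[\,W^\star\ \ 0\,]$.

Square (10) and sum over the $m$ orthonormal features of level $\ell$. For some $(G,y)$, with probability at least $3/4$, the output is at Frobenius distance at least $\frac12\|W^\star\|_F$ from the minimizer. $\square$

## Appendix B: Proof of Proposition 3

Write $\xi=\eta^3/8$. An SGD step raises the nuclear norm by at most $\eta$. Shrinking lowers it by $(r+1)\delta_t$, and rounding raises it by at most $\xi\le\eta$. Therefore
$$(r+1)\sum_{t\le T}\delta_t\le2T\eta,\qquad \|Z_t\|_*\le2T\eta=2/\eta.\tag{13}$$

Let $\Delta_t=Y_t-Z_t$. It has the same singular vectors as $Y_t$, so $\langle\Delta_t,Z_t\rangle\ge0$ and $\|\Delta_t\|\le\delta_t$. Hence $\langle\Delta_t,W^\star\rangle\le\delta_t$, and
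$$\|Z_t-W^\star\|_F^2\le\|Y_t-W^\star\|_F^2+2\delta_t .$$
By (13), $\|Z_t-W^\star\|_F\le3/\eta$. So rounding adds at most $6\xi/\eta+\xi^2\le\eta^2$ to the squared distance.

Expanding the SGD step and using convexity gives
$$\mathbb E\|W_{t+1}-W^\star\|_F^2\le\mathbb E\|W_t-W^\star\|_F^2-2\eta\,\mathbb E\big[F(W_t)-F(W^\star)\big]+2\eta^2+2\,\mathbb E\delta_t .$$
Summing over $t$ and using $\|W^\star\|_F\le1$, we obtain
$$\frac1T\sum_{t\le T}\mathbb E\big[F(W_t)-F(W^\star)\big]\le\frac3{2\sqrt T}+\frac1{T\eta}\,\mathbb E\sum_{t\le T}\delta_t .$$

The first term is at most $\varepsilon/8$. The second vanishes if $r=\min\{J,D\}$. Otherwise (13) bounds it by $2/(r+1)\le\varepsilon/8$. Markov's inequality gives success probability at least $3/4$.

Finally, $Z_t$ is a sum of $r$ outer products of vectors of norm at most $2/\eta$. Rounding each entry of these vectors to $O(\log(2JD/\varepsilon))$ bits changes $Z_t$ by at most $\xi$ in nuclear norm. This gives the stated storage bound. $\square$
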